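# Residual spikes and the comparison of two populations: detectable perturbations of any size and of growing order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two covariance matrices of large dimension $m$ can be compared through the extreme eigenvalues of the ratio of their filtered estimates, the residual spikes. Their null distribution has so far been derived for a fixed number of spikes, all much larger than $\sqrt m$. We remove both restrictions. For a uniformly detectable perturbation of order $k$, with eigenvalues of any sizes and multiplicities, the $k$ largest residual spikes can be coupled with the spectrum of an explicit Gaussian matrix, with an error of order $k/m$. For equal or very large spikes this gives a Tracy–Widom limit when $1\ll k\ll m^{3/7}$, and the exponent is sharp. We also give a criterion under which infinite spikes are the worst case of the null hypothesis. For fixed $k$, we treat data that are not invariant under rotation.

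## 1. Introduction

When the number of variables is comparable to the number of observations, sample eigenvectors are inconsistent. Two estimates of one spiked covariance matrix therefore differ, and their ratio has isolated eigenvalues even under the null hypothesis. Mariétan and Morgenthaler (2020a), cited below as [I], call these eigenvalues residual spikes. Their main theorem states asymptotic normality for a perturbation of order 1 whose eigenvalue satisfies $\theta/\sqrt m\to\infty$.

Two sequels, Mariétan and Morgenthaler (2020b, 2020c), cited as [II] and [III], consider a fixed order $k$. The result of [III] on residual spikes still requires spikes of a common order much larger than $\sqrt m$. It leaves unproved the case of multiple eigenvalues and part of the normality of the limit. The test also rests on the conjecture that very large spikes are the least favourable null hypothesis.

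This paper gives a single approximation for all uniformly detectable perturbations. Bounded and diverging spikes may be mixed, they may coincide, and their number may grow with $m$. Section 2 presents the main result, Theorem 2.1, and its consequences. Section 3 states the tools, and Section 4 compares the results with earlier work. All proofs are in the supplementary material that follows the references.

## 2. Test statistic

Under the null hypothesis, the estimated covariance matrices of the groups $Z\in\{X,Y\}$ are
$$\hat\Sigma_Z=P^{1/2}W_ZP^{1/2},\qquad P=I_m+\sum_{i=1}^k(\theta_i-1)u_iu_i^\top .$$
Here $\theta_i>1$, and $U=(u_1,\dots,u_k)$ has orthonormal columns. We use the parameters $t_i=1/(\theta_i-1)$, so that $t=0$ represents an infinite spike. The index $Z$ is dropped in formulas that concern one group.

**Definition 2.1** ([I], [III]). Let $\hat\theta_1\ge\dots\ge\hat\theta_m$ be the eigenvalues of $\hat\Sigma$, with eigenvectors $\hat u_i$. The **filtered estimate** is
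$$\hat{\hat\Sigma}=I_m+\sum_{i=1}^k\frac{\hat u_i\hat u_i^\top}{\hat T(\hat\theta_i)},\qquad \hat T(z)=\frac1{m-k}\sum_{i>k}\frac{\hat\theta_i}{z-\hat\theta_i}.$$
Let $\hat\lambda_1\ge\dots\ge\hat\lambda_m$ be the eigenvalues of $\hat{\hat\Sigma}_X^{-1/2}\hat{\hat\Sigma}_Y\hat{\hat\Sigma}_X^{-1/2}$. The first $k$ and the last $k$ are the **residual spikes**.

For a probability measure $\mu$, write $\mu(f)=\int f\,d\mu$ and
$$M_n=\mu(x^n),\qquad R_z(x)=\frac{x}{z-x},\qquad T(z)=\mu(R_z).$$

**Assumption 2.1.** Fix $\delta\in(0,1)$.

- **(A1)** $W_Z=O_Z\Lambda_ZO_Z^\top$, where $O_X,O_Y$ are independent Haar orthogonal matrices and $\Lambda_Z$ is diagonal with spectral distribution $\mu_Z$.
- **(A2)** $\mu_Z$ has mean 1 and support in $[0,B_Z]$ with $B_Z\le1/\delta$, and $M_{2,X}+M_{2,Y}\ge2+\delta$.
- **(A3)** $t_i\le t_*:=\min_ZT_Z(B_Z+2\delta)$ for all $i$.

As in [I], we condition on the spectra. The last part of (A2) keeps a denominator in the variance formula of [I] away from zero. Condition (A3) says that the spikes are detectable with a margin. It holds for large $m$ whenever $\min_i\theta_i\to\infty$. For Marcenko–Pastur spectra with ratios $c_Z$, it asks only that the $\theta_i$ exceed $1+\sqrt{\max_Zc_Z}$ by a fixed amount.

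### 2.1. Null distribution

For $0<t\le t_*$, let $\rho\ge B+2\delta$ solve $T(\rho)=t$, and set
$$r=R_\rho/t,\qquad v=\operatorname{Var}_\mu(r),\qquad \gamma=\frac1{1+t+tv},\qquad w=\gamma v .$$
At $t=0$, take $\rho=\infty$ and $r(x)=x$. The location $\lambda=\lambda(t)>1$ of a residual spike is defined by
$$\lambda+\frac1\lambda=2+h(t),\qquad h(t)=\frac{w_X+w_Y-t\,w_Xw_Y}{1+t}.\tag{2.1}$$
For the fluctuations we need
$$d_X=\lambda^{-1}-1,\qquad d_Y=\lambda-1,\qquad b_Z=\frac{\gamma_Z}{d_Z-w_Z},\qquad p_Z=b_Z(r_Z-1),$$
$$N=\frac t{1+t}+b_X^2v_X+b_Y^2v_Y+\gamma_X(1+b_Xv_X)^2 .$$
A subscript $i$ means evaluation at $t_i$. Let $\Gamma$ be the positively oriented circle $|z|=B+\delta$, and let $\bar\lambda=(\lambda_i+\lambda_j)/2$. In each group, define the function of $x$
$$g_{ij}=d_ip_i+d_jp_j+(d_i+d_j)p_ip_j-\frac1{2\pi\mathrm i}\oint_\Gamma\psi_i(z)\psi_j(z)R_z\frac{dz}{zT(z)},\qquad \psi_i(z)=\frac{\mu(R_z(1+p_i))}{T(z)-t_i}.$$
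Finally, put
$$f_{X,ij}=(1-\bar\lambda)p_{X,i}p_{X,j}-\bar\lambda g_{X,ij},\qquad f_{Y,ij}=(1-\bar\lambda)p_{Y,i}p_{Y,j}+g_{Y,ij},\qquad \omega_{ij}=b_{X,i}b_{Y,j}\Big(\lambda_j-\frac{\bar\lambda}{\lambda_i}\Big),$$
$$s(t_i,t_j)^2=\frac{\operatorname{Var}_{\mu_X}(f_{X,ij})+\operatorname{Var}_{\mu_Y}(f_{Y,ij})+\omega_{ij}^2v_{X,i}v_{Y,j}+\omega_{ji}^2v_{X,j}v_{Y,i}}{N_iN_j}.\tag{2.2}$$

A GOE matrix is symmetric, with independent entries $G_{ij}\sim\mathbf N(0,1+\delta_{ij})$ for $i\le j$. We write $\operatorname{eig}_j$ for the $j$th largest eigenvalue.

**Theorem 2.1.** *There are constants $c,C>0$, depending only on $\delta$, with the following property. Under Assumption 2.1, the data can be coupled with a $k\times k$ GOE matrix $G$ so that the matrix*
$$H_{ij}=\lambda(t_i)\,\delta_{ij}+\frac{s(t_i,t_j)}{\sqrt m}\,G_{ij}$$
*satisfies, for all $y\ge0$ with $k+y\le cm$,*
$$\mathbb P\Big(\max_{j\le k}\big|\hat\lambda_j-\operatorname{eig}_j(H)\big|>C\,\frac{k+y}m\Big)\le Ce^{-y}.$$
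*The same holds for $1/\hat\lambda_{m+1-j}$, $j\le k$, with $X$ and $Y$ exchanged in the definition of $H$.*

Below, $\kappa>0$ is a further fixed constant. A lower bound $s(t,t)\ge\kappa$ is automatic if both $M_{2,X}$ and $M_{2,Y}$ exceed $1+\delta$.

**Corollary 2.1.** *If also $s(t_i,t_i)\ge\kappa$ for all $i$, then for every $j\le k$,*
$$\sup_x\big|\mathbb P(\hat\lambda_j\le x)-\mathbb P(\operatorname{eig}_j(H)\le x)\big|\le C_{\delta,\kappa}\,(k+\log m)\sqrt{k/m}.$$
*In particular, for $k=1$ the law of $\hat\lambda_1$ is within $C_{\delta,\kappa}\log m/\sqrt m$ of $\mathbf N(\lambda(t_1),2s(t_1,t_1)^2/m)$, uniformly over all $\theta$ allowed by (A3).*

**Special case.** At $t=0$, with $\bar M=(M_{2,X}+M_{2,Y})/2$, we find $\lambda=\bar M+\sqrt{\bar M^2-1}$ and
$$s(0,0)^2=\frac{\lambda^4}{(\lambda^2-1)^2}\Big[\sum_Z\operatorname{Var}_{\mu_Z}\big(x^2+(d_Z-2M_{2,Z})x\big)+2(M_{2,X}-1)(M_{2,Y}-1)\Big].\tag{2.3}$$
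Thus $\lambda(0)$ and $2s(0,0)^2$ are the parameters $\lambda^+$ and $(\sigma^+)^2$ of [I].

*Remark 2.1.* For the smallest residual spike, [I] states $\sigma^-=(\lambda^-)^2\sigma^+$. The groups must also be exchanged in $\sigma^+$. For Marcenko–Pastur spectra, (2.3) becomes
$$s(0,0)^2=\lambda^2\,\frac{c_X+c_Y+(\lambda-1-c_Y)^2}{c_X+c_Y+4}.$$
Take $m=1000$, $n_X=2000$ and $n_Y=100$. The exchanged formula gives the standard deviation $0.011$ for $\hat\lambda_m$. Appendix A of [I] predicts $0.003$ and reports the simulated value $0.011$.

### 2.2. Discussion

#### 2.2.1. Growing order

**Theorem 2.2.** *Let $\eta=m^{-1/2}k^{-1/6}$.*

1. *Suppose Assumption 2.1 holds and $k=o(m^{3/7})$. Suppose that $\max_i|t_i-t|=o(\eta)$ for some $t=t(m)\in[0,t_*]$ with $s(t,t)\ge\kappa$. For fixed $k$, the vector $\big(\sqrt m(\hat\lambda_j-\lambda(t))/s(t,t)\big)_{j\le k}$ converges in law to the spectrum of a GOE matrix. If $k\to\infty$, then*
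$$k^{1/6}\Big(\sqrt m\,\frac{\hat\lambda_1-\lambda(t)}{s(t,t)}-2\sqrt k\Big)\Longrightarrow \mathrm{TW}_1.\tag{2.4}$$
*The same limit holds for $1/\hat\lambda_m$ with the groups exchanged.*
2. *Let $m$ be even, $\Lambda_X=I_m$, $\mu_Y=(\delta_0+\delta_2)/2$, all $\theta_i=m^2$, and $t=0$. Suppose $k\to\infty$ and $k=o(m)$. If (2.4) holds at both ends of the spectrum, then $k=o(m^{3/7})$.*

Consequently, the error $k/m$ in Theorem 2.1 cannot be replaced by $o(k/m)$.

#### 2.2.2. The worst case

Let $q_{k,\alpha}$ be the $1-\alpha$ quantile of $\operatorname{eig}_1(G)$. Consider the test that rejects when
$$\hat\lambda_1>\lambda(0)+s(0,0)\,q_{k,\alpha}/\sqrt m .\tag{2.5}$$
The moments in (2.3) may be estimated from $\hat\theta_{k+1},\dots,\hat\theta_m$, rescaled to mean 1. The *size* of the test is the supremum of its rejection probability over all $P$ of order $k$ that satisfy (A3).

**Theorem 2.3.** *Assume (A1), (A2), $s(0,0)\ge\kappa$ and $k=o(m^{3/7})$.*

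1. *If $h(t)\le h(0)-\kappa t$ on $[0,t_*]$, the size tends to $\alpha$.*
2. *If $\max_{[0,t_*]}h\ge h(0)+\kappa$, the size tends to 1.*
3. *Let $W_Z$ be the sample covariance matrix of $m$ independent stationary Gaussian AR(1) series of length $n_Z$, with variance 1 and a coefficient $\varrho_Z\in(-1,1)$. Rescale it to trace $m$, let $m/n_Z\to c_Z\in(0,\infty)$, and fix $B_Z>\limsup\|W_Z\|$. Then, for some $\kappa>0$, the criterion of part 1 holds almost surely for all large $m$.*

Part 3 includes independent normal observations and all four scenarios of Section 2.2 of [I]. Since $h$ is symmetric in the groups, the same criterion governs the test based on $\hat\lambda_m$.

#### 2.2.3. Data without rotational invariance

**Theorem 2.4.** *Let $W_Z=\mathbf Z\mathbf Z^\top/n_Z$, where the two $m\times n_Z$ data matrices are independent and each has i.i.d. entries with mean 0, variance 1 and all moments finite. Let $m/n_Z\to c_Z\in(0,\infty)\setminus\{1\}$. Let $k$ be fixed and all $\theta_i\ge1+\sqrt{\max_Zc_Z}+\kappa$. Suppose that $\max_i\|u_i\|_\infty\to0$, or that both fourth cumulants vanish.*

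*Define $H$ from the Marcenko–Pastur laws $\mu_Z$ with ratios $m/n_Z$, and put $L=\operatorname{diag}(\lambda_i)$. Then the bounded Lipschitz distance between the laws of*
$$\sqrt m\big(\hat\lambda_j-\operatorname{eig}_j(L)\big)_{j\le k}\quad\text{and}\quad\sqrt m\big(\operatorname{eig}_j(H)-\operatorname{eig}_j(L)\big)_{j\le k}$$
*tends to zero.*

## 3. Further results

Theorem 2.1 combines two deterministic statements with a Gaussian coupling. Put $\tau=\operatorname{diag}(t_i)$ and $\Pi=I_m-UU^\top$.

### 3.1. Characterisation of the filtered matrix

**Theorem 3.1.** *Let $0\preceq W\preceq BI_m$. Suppose that $U^\top R_{B+\delta}(W)U\succ\tau$ and $\hat T\not\equiv0$. Then $P^{-1/2}\hat{\hat\Sigma}P^{-1/2}=P^{-1}+F$, where $F\succeq0$ has rank $k$ and*
$$F=\frac1{2\pi\mathrm i}\oint_\Gamma R_z(W)U\big(U^\top R_z(W)U-\tau\big)^{-1}U^\top R_z(W)\,\frac{dz}{z\hat T(z)}.\tag{3.1}$$

The contour surrounds the bulk and does not depend on the spikes. This is why their sizes and spacings play no role in the error bounds.

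### 3.2. Residual spikes as a function of quadratic forms

For an array of functions $f=(f_{ij})$, let $E_Z\{f\}$ be the matrix with entries $u_i^\top f_{ij}(W_Z)u_j-\mu_Z(f_{ij})\delta_{ij}$. Let $\mathbf r_Z$ be the matrix with columns $r_{Z,i}(W_Z)u_i$, and put
$$E_{Z,n}=E_Z\{(x/B_Z)^n\},\qquad \xi_Z=\Pi\mathbf r_Z,\qquad \mathcal C=\xi_X^\top\xi_Y .$$

**Theorem 3.2.** *Assume (A2) and (A3), and let $0\preceq W_Z\preceq B_ZI_m$ be arbitrary. Suppose that $\sqrt{k/m}\le\varepsilon\le c$ and that, for all $n,l\ge1$,*
$$\begin{gathered}\big|\tfrac1m\operatorname{Tr}(W_Z/B_Z)^n-\mu_Z((x/B_Z)^n)\big|\le n^2\varepsilon^2,\qquad \|E_{Z,n}\|\le n^2\varepsilon,\\ \|U^\top(W_X/B_X)^n\,\Pi\,(W_Y/B_Y)^lU\|\le nl\,\varepsilon .\end{gathered}\tag{3.2}$$
*Then $\max_{j\le k}|\hat\lambda_j-\operatorname{eig}_j(\tilde H)|\le C\varepsilon^2$, where*
$$\tilde H_{ij}=\lambda_i\delta_{ij}+\frac{E_X\{f_X\}_{ij}+E_Y\{f_Y\}_{ij}+\omega_{ij}\mathcal C_{ij}+\omega_{ji}\mathcal C_{ji}}{\sqrt{N_iN_j}}.\tag{3.3}$$

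### 3.3. Gaussian coupling of quadratic forms

Let $\circ$ denote the entrywise product.

**Theorem 3.3.** *Let $\mathbf g$ be a standard Gaussian $m\times k$ matrix with $k\le m$, and let $\phi_{ij}(a)=\phi_{ji}(a)\in[-1,1]$ be arbitrary. Put*
$$Q_{ij}=\frac1m\sum_{a=1}^m\phi_{ij}(a)(\mathbf g_{ai}\mathbf g_{aj}-\delta_{ij}),\qquad \sigma_{ij}^2=\frac1m\sum_{a=1}^m\phi_{ij}(a)^2 .$$
*Then $\mathbf g$ can be coupled with a GOE matrix $G$ so that, with a universal constant $C$ and for all $y\ge0$,*
$$\mathbb P\big(\|Q-m^{-1/2}\sigma\circ G\|>C(k+y)/m\big)\le Ce^{-y}.$$

## 4. Comparison with existing results

The closest result is Theorem 2.1 of [III]. Its setting, and that of [I], is the case of Theorem 2.2 with $t=0$ and $k$ fixed.

| | [I] | [III] | Theorem 2.1 |
|---|---|---|---|
| Order | $1$ | fixed | up to $cm$ |
| Spikes | $\gg\sqrt m$ | $\gg\sqrt m$, proportional | any, subject to (A3) |
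| Multiple spikes | – | simulated | proved |
| Approximation | normal | uncorrelated entries | independent normal entries, optimal error |

For $k=1$, the location (2.1) already appears in the monotonicity criterion of [I]. That paper and [II] also state joint limits for eigenvalues and angles at bounded, distinct spikes. Lam, Dörnemann and Dette (2025) and Xu, Wen and Feng (2026) propose two-sample tests for spiked models that use other statistics. For one sample, see Bao, Ding, Wang and Wang (2022) and the preprint arXiv:2612.16989.

Several ingredients are borrowed. The finite-rank resolvent method is that of Benaych-Georges and Nadakuditi (2011), and contour integrals for spiked eigenprojections appear in Bloemendal, Knowles, Yau and Yin (2016). Knowles and Yin (2014) describe overlapping outliers of a Wigner matrix by a small random matrix. Péché (2006) found Tracy–Widom fluctuations for an outlier of growing multiplicity. The proof of Theorem 3.3 adapts the martingale embedding method of Eldan, Mikulincer and Zhai (2020) to the operator norm.

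### 4.1. Conclusion

One Gaussian matrix describes the residual spikes throughout the uniformly detectable range. Three questions are not settled here: spikes at or below the detection threshold, the use of a wrong value of $k$, and the corrected centring needed once $k$ reaches $m^{3/7}$.

# Supplementary material

## S1. Notation and elementary facts

Constants $c,C$ depend only on $\delta$, and on $\kappa$ where it occurs. Matrix errors are in operator norm. In matrix formulas, $b_Z,d_Z,v_Z,\gamma_Z,N$ denote the diagonal matrices of their values at $t_1,\dots,t_k$, and $L=\operatorname{diag}(\lambda_i)$.

**The parameters.** For $|z|\ge B+\delta$ and $t\in[0,t_*]$,
$$T(z)-t=\Big(\frac1z-\frac1\rho\Big)\,\mu\Big(\frac{x}{(1-x/z)(1-x/\rho)}\Big).$$
The last factor has real part at least $1/2$, because $\operatorname{Re}(1-\zeta)^{-1}\ge1/2$ for $|\zeta|<1$. Hence $|T-t|\ge c$ on $\Gamma$, and the only zero of $T-t$ outside $\Gamma$ is the simple zero $\rho$. Also, $1/\rho$ is Lipschitz in $t$.

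The function $r$ is $x/(1-x/\rho)$ normalised to mean 1. Its derivative on $[0,B]$ lies in $[c,C]$, so $v(t)\asymp v(0)=M_2-1$. Since $tw<1$, we have $h\ge\max_Zw_Z/(1+t)\ge c$. Thus $1+c\le\lambda\le C$.

Put $e_Z=d_Z-w_Z$. Using $(1+t)\gamma=1-tw$ and $d_X+d_Y=-d_Xd_Y=h$, the definition of $h$ rearranges to
$$\gamma_Xe_Y+\gamma_Ye_X=\frac t{1+t}\,e_Xe_Y .$$
As $e_X\le-c$, this gives $e_Y\big(\frac t{1+t}-b_X\big)=\gamma_Y$. So $-b_X$, $b_Y$ and $N$ lie in $[c,C]$, and
$$b_X+b_Y=\frac t{1+t}=\frac1\theta,\qquad \gamma_Z(1+b_Zv_Z)=d_Zb_Z.\tag{S.1}$$
With $a_Z=b_Z(1+b_Zv_Z)$, these identities give $N=a_X/\lambda+a_Y$ and
$$\frac t{1+t}+b_X^2v_X+b_Y^2v_Y+\gamma_Y(1+b_Yv_Y)^2=a_X+\lambda a_Y=\lambda N.\tag{S.2}$$
The bounds above show that $\lambda$ is Lipschitz. So is $s$, since it is the norm of a Lipschitz function of $(t_i,t_j)$ with values in $L^2(\mu_X)\oplus L^2(\mu_Y)\oplus\mathbb R^2$.

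At $t=0$ we have $\gamma=1$ and $b_Y=-b_X=:b$. Expansion at infinity shows that the contour integral in $g_Z$, divided by $2\pi\mathrm i$, equals $d_Z^2b^2x$. Therefore
$$f_Z=(\lambda-1)b^2\big(x^2+(d_Z-2M_{2,Z})x\big)+\text{const},\qquad \omega=-(\lambda-1)b^2,\qquad N=\frac{b^2(\lambda-1)^2(\lambda+1)}{\lambda^2}.$$
This proves (2.3).

**Regular arrays.** Call an array $f_{ij}(x)=\sum_{n\ge0}(a_n)_{ij}(x/B)^n$ *regular* if $\|a_n\circ A\|\le Ce^{-cn}\|A\|$ for every matrix $A$. By the geometric series, the arrays $r_i$, $r_j$ and $R_z$ for $z\in\Gamma$ are regular. Regularity is preserved by sums, products, integration over $\Gamma$, and bounded factors that depend on $i$ alone or on $j$ alone. Hence $g_Z$ and $f_Z$ are regular, and $\|\omega\circ A\|\le C\|A\|$. For a regular array,
$$E\{f\}=\sum_{n\ge1}a_n\circ E_n,\qquad \|E\{f\}\|\le C\sup_{n\ge1}n^{-2}\|E_n\|.\tag{S.3}$$
Put $\mathcal E=E\{r_j\}$ and $\mathcal D=E\{(r_i-1)(r_j-1)\}$. Then, exactly,
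$$\mathbf r=U(I+\mathcal E)+\xi,\qquad \xi^\top\xi=v+\mathcal D-\mathcal E^\top\mathcal E.\tag{S.4}$$

**Concentration.** For independent $\chi^2_1$ variables $\chi_a$ and real weights $\alpha_a$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_a\alpha_a(\chi_a-1)\Big|>2\|\alpha\|_2\sqrt y+2\|\alpha\|_\infty y\Big)\le2e^{-y}.\tag{S.5}$$
The unit sphere of $\mathbb R^k$ has a $1/4$-net with at most $9^k$ points. The norm of a matrix is at most twice the largest absolute value of its bilinear form on this net, or of its quadratic form if the matrix is symmetric. For a standard Gaussian $m\times k$ matrix $\mathbf g$, it follows that, with probability at least $1-2e^{-y}$,
$$\Big\|\frac1m\mathbf g^\top\phi(\Lambda)\mathbf g-\mu(\phi)I\Big\|\le C\sqrt{\frac{k+y}m\,\mu(\phi^2)}+C\,\frac{k+y}m\|\phi\|_\infty.\tag{S.6}$$
Likewise, a $k\times k$ matrix whose entries are independent (up to symmetry), centred, normal and of bounded variance has norm at most $C\sqrt{k+y}$ with that probability.

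## S2. Theorems and proofs

### S2.1. Main theorem

*Proof of Theorem 2.1.* Put $\varepsilon=\sqrt{(k+y)/m}$. All estimates below hold outside an event of probability $Ce^{-y}$.

**One-sample terms.** Write $O_Z^\top U=\mathbf g_Z(\mathbf g_Z^\top\mathbf g_Z)^{-1/2}$ with independent standard Gaussian matrices $\mathbf g_Z$. In each group, let
$$\phi_n=(x/B)^n-\mu((x/B)^n),\qquad E_n'=\tfrac1m\mathbf g^\top\phi_n(\Lambda)\mathbf g,\qquad S=\tfrac1m\mathbf g^\top\mathbf g .$$
Then $E_n=S^{-1/2}E'_nS^{-1/2}$. Since $B\ge1$, the function $\phi_n$ is $n$-Lipschitz, so $\mu(\phi_n^2)\le n^2v(0)$. Apply (S.6) to $\phi=1$, and to each $\phi_n$ with $y+n$ in place of $y$. A union bound gives, for all $n$,
$$\|E_n\|\le Cn^2\big(\varepsilon\sqrt{v(0)}+\varepsilon^2\big),\qquad \|E_n-E'_n\|\le Cn^2\varepsilon^2.\tag{S.7}$$
By (S.3), replacing $E_n$ with $E_n'$ changes $E_Z\{f_Z\}$ by $O(\varepsilon^2)$. The result is the matrix $Q$ of Theorem 3.3 for the bounded array $f_{Z,ij}(\Lambda_{aa})-\mu_Z(f_{Z,ij})$. Hence there are independent GOE matrices $G_X,G_Y$ with
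$$E_Z\{f_Z\}=m^{-1/2}\sigma_Z\circ G_Z+O(\varepsilon^2),\qquad \sigma_{Z,ij}^2=\operatorname{Var}_{\mu_Z}(f_{Z,ij}).\tag{S.8}$$

**The cross term.** Replace $W_X$ by $\Omega W_X\Omega^\top$, where $\Omega$ is independent of everything so far, fixes the columns of $U$, and is Haar on their orthogonal complement. This changes neither the law of the data, nor $E_X\{\cdot\}$, nor $|\xi_X|:=(\xi_X^\top\xi_X)^{1/2}$. By polar decomposition,
$$\mathcal C=|\xi_X|\,J\,|\xi_Y|.$$
Here $J$ is distributed as a $k\times k$ corner of a Haar matrix of size $m-k$, and it is independent of $(\mathbf g_Z,G_Z)_{Z}$.

Realise $J=\Xi(\mathbf g_0^\top\mathbf g_0)^{-1/2}$, where $\mathbf g_0$ is a standard Gaussian $(m-k)\times k$ matrix independent of $(\mathbf g_Z,G_Z)_Z$, and $\Xi$ consists of its first $k$ rows. Then $J=m^{-1/2}\Xi+O(\varepsilon^2)$ and $\|J\|\le C\varepsilon$. The latter tail bound holds for all $y$, since $\|J\|\le1$.

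The same polar decomposition bounds the last norm in (3.2), for each $n,l$, by the norm of such a corner. Use $y+n+l$ in place of $y$ and take a union bound. Together with (S.7), this proves (3.2) with $C\varepsilon$ in place of $\varepsilon$, the trace condition being trivial. Thus Theorem 3.2 applies.

By (S.4) and (S.7), $\|\xi^\top\xi-v\|\le C(\varepsilon\sqrt{v(0)}+\varepsilon^2)$. For positive semidefinite matrices,
$$\|A^{1/2}-A'^{1/2}\|\le\min\big(\|A-A'\|^{1/2},\ \|A-A'\|/\lambda_{\min}(A')^{1/2}\big).$$
Use the first bound if $v(0)\le\varepsilon^2$ and the second otherwise. This gives $|\xi|=v^{1/2}+O(\varepsilon)$, and so
$$\mathcal C=m^{-1/2}v_X^{1/2}\,\Xi\,v_Y^{1/2}+O(\varepsilon^2).\tag{S.9}$$

**Conclusion.** Insert (S.8) and (S.9) in (3.3). Up to $O(\varepsilon^2)$, the matrix $\tilde H-L$ is symmetric with independent centred normal entries of variances $(1+\delta_{ij})s(t_i,t_j)^2/m$. This defines $H$, and the construction does not depend on $y$. Weyl's inequality proves the claim. Exchanging the groups inverts all the $\hat\lambda_j$, which gives the last assertion. ∎

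### S2.2. Characterisation of the filtered matrix

*Proof of Theorem 3.1.* The matrix $\hat\Sigma$ has the same spectrum as $W+W^{1/2}U\tau^{-1}U^\top W^{1/2}$. By interlacing,
$$\operatorname{eig}_i(W)\le\hat\theta_i\le\operatorname{eig}_{i-k}(W)\le B\qquad(i>k).\tag{S.10}$$
At $z=B+\delta$, the matrix $z-W-W^{1/2}U\tau^{-1}U^\top W^{1/2}$ is congruent to $I-DD^\top$, where $D^\top D=\tau^{-1/2}U^\top R_z(W)U\tau^{-1/2}\succ I_k$. It therefore has $k$ negative eigenvalues, and $\hat\theta_k>B+\delta$.

We have $P^{-1/2}R_z(\hat\Sigma)P^{-1/2}=W(z-PW)^{-1}$. Woodbury's identity gives
$$R_z(W)U\big(U^\top R_z(W)U-\tau\big)^{-1}U^\top R_z(W)=R_z(W)-P^{-1/2}R_z(\hat\Sigma)P^{-1/2}.$$
On and outside $\Gamma$, the real part of $z\hat T(z)$ is at least half the mean of $\hat\theta_{k+1},\dots,\hat\theta_m$, which is positive. So the integrand of (3.1) is $O(z^{-2})$ at infinity, and its only poles outside $\Gamma$ are $\hat\theta_1,\dots,\hat\theta_k$. The right side of (3.1) is minus the sum of these residues, namely
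$$\sum_{i\le k}\hat T(\hat\theta_i)^{-1}P^{-1/2}\hat u_i\hat u_i^\top P^{-1/2}.\qquad∎$$

### S2.3. Residual spikes as a function of quadratic forms

*Proof of Theorem 3.2.*

**Expansion of $F$.** By (S.10), the mean of $(\hat\theta_i/B)^n$ over $i>k$ is within $Ck/m$ of $\frac1m\operatorname{Tr}(W/B)^n$. With (3.2) and (S.3), we obtain on $\Gamma$
$$\hat T=T+O(\varepsilon^2),\qquad U^\top R_z(W)U=T(z)I+E\{R_z\},\qquad E\{R_z\}=O(\varepsilon).$$
Since $|T-t_i|\ge c$ on $\Gamma$ and $T(B+\delta)>t_i$, Theorem 3.1 applies. Expanding the inverse gives $F=F_0+F_1+O(\varepsilon^2)$, where
$$F_0=\frac1{2\pi\mathrm i}\oint_\Gamma R_z(W)U(T-\tau)^{-1}U^\top R_z(W)\frac{dz}{zT},$$
$$F_1=-\frac1{2\pi\mathrm i}\oint_\Gamma R_z(W)U(T-\tau)^{-1}E\{R_z\}(T-\tau)^{-1}U^\top R_z(W)\frac{dz}{zT}=O(\varepsilon).$$
Now $-\rho T'(\rho)=\mu(R_\rho+R_\rho^2)=t/\gamma$. The residues at the $\rho_i$ therefore give $F_0=\mathbf r\gamma\mathbf r^\top$.

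Put $A_Z=P^{-1}+F_Z$. The $\hat\lambda_j$ are the eigenvalues of $\mathcal M=A_X^{-1/2}A_YA_X^{-1/2}$. For a vector $a$,
$$a^\top A_Za\ge|\Pi a|^2+c\,|U^\top a+\xi_Z^\top\Pi a|^2-C\varepsilon|a|^2 .$$
Since $\|\xi_Z\|\le C$, it follows that $cI\preceq A_Z\preceq CI$.

**An almost invariant subspace.** Let $V=U+\xi_Xb_X+\xi_Yb_Y$. Then $I\preceq V^\top V\preceq CI$, and (S.1) gives
$$P^{-1}V=\sum_Z(U+\xi_Z)b_Z .$$
The last bound in (3.2), summed over the power series, shows that $\mathcal C$, $U^\top R_z(W_X)\xi_Y$ and $U^\top R_z(W_Y)\xi_X$ are $O(\varepsilon)$. Hence, by (S.4),
$$\mathbf r_X^\top V=I+v_Xb_X+\mathcal E_X^\top+\mathcal D_Xb_X+\mathcal Cb_Y+O(\varepsilon^2),\tag{S.11}$$
and the same holds for $Y$, with $\mathcal C^\top b_X$ in place of $\mathcal Cb_Y$. Also, in each group,
$$(T-\tau)^{-1}U^\top R_z(W)V=\operatorname{diag}(\psi_i(z))+O(\varepsilon).\tag{S.12}$$
By (S.11) and (S.1), $F_ZV=(U+\xi_Z)d_Zb_Z+O(\varepsilon)$. Consequently,
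$$A_XV=(U+\xi_X)b_XL^{-1}+(U+\xi_Y)b_Y+O(\varepsilon),\qquad A_YV=A_XVL+O(\varepsilon).\tag{S.13}$$

**The compressed matrices.** Put $K=b_X\mathcal Cb_Y$ and $\Delta_0=\sum_ZE_Z\{p_{Z,i}p_{Z,j}\}+K+K^\top$. Then
$$V^\top P^{-1}V=\tau(I+\tau)^{-1}+\sum_Zb_Z^2v_Z+\Delta_0+O(\varepsilon^2).$$
Compute $V^\top F_0V$ from (S.11) and (S.1), and $V^\top F_1V$ from (S.12). The former produces the first three terms of $g_{ij}$, and the latter its contour integral. Using (S.2), we find
$$V^\top A_XV=N+\Delta_X+O(\varepsilon^2),\qquad \Delta_X=\Delta_0+E_X\{g_X\}+d_XK+K^\top d_X,$$
$$V^\top A_YV=NL+\Delta_Y+O(\varepsilon^2),\qquad \Delta_Y=\Delta_0+E_Y\{g_Y\}+Kd_Y+d_YK^\top.$$
Both $\Delta_X$ and $\Delta_Y$ are $O(\varepsilon)$. Normalise by $N^{-1/2}$ and expand the inverse square root of the first matrix. The generalised eigenvalues of this pair are then within $C\varepsilon^2$ of the eigenvalues of
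$$L+N^{-1/2}\big(\Delta_Y-\tfrac12(L\Delta_X+\Delta_XL)\big)N^{-1/2}.$$
By the definitions of $f_Z$ and $\omega$, this matrix is $\tilde H$.

**Return to the full matrix.** Write $\mathcal M$ in blocks with respect to the range of $A_X^{1/2}V$ and its orthogonal complement. The eigenvalues of $\mathcal M_{11}$ are the generalised eigenvalues just computed, so they exceed $1+c$. By (S.13), $\|\mathcal M_{21}\|\le C\varepsilon$.

Since $A_Y-A_X=F_Y-F_X$ has at most $k$ positive eigenvalues, $\hat\lambda_{k+1}\le1$. By Weyl's inequality, $\mathcal M_{11}\oplus\mathcal M_{22}$ has at most $k$ eigenvalues above $1+C\varepsilon$. Hence $\mathcal M_{22}\preceq(1+C\varepsilon)I$.

The spectra of the two diagonal blocks are thus separated by a gap of order one. Deleting the off-diagonal blocks moves each ordered eigenvalue by at most $\|\mathcal M_{21}\|^2/\text{gap}$ (Li and Li, 2005). This is at most $C\varepsilon^2$. ∎

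### S2.4. Gaussian coupling of quadratic forms

*Proof of Theorem 3.3.*

**Construction.** Write $\mathbf g=\mathbf B(1)$ for a matrix $\mathbf B$ of independent Brownian motions. For $0<u\le1$, let $\Phi_j(u)$ be the $m\times k$ matrix with entries $\phi_{ij}(a)\mathbf B_{ai}(u)/\sqrt{mu}$. By Itô's formula, $Q=A+A^\top$, where column $j$ of $A$ is
$$m^{-1/2}\int_0^1\sqrt u\;\Phi_j(u)^\top d\mathbf B_{\cdot j}(u).$$
Choose measurable polar decompositions $\Phi_j=V_j|\Phi_j|$ with $V_j^\top V_j=I_k$, and set $d\beta_{\cdot j}=V_j^\top d\mathbf B_{\cdot j}$. Different columns are driven by independent Brownian motions. By Lévy's characterisation, the $k^2$ entries of $\beta$ are independent Brownian motions. Therefore
$$G=\int_0^1\sqrt u\,(d\beta+d\beta^\top)$$
is a GOE matrix. With $D_j=\operatorname{diag}(\sigma_{1j},\dots,\sigma_{kj})$, we have $Q-m^{-1/2}\sigma\circ G=\mathcal R+\mathcal R^\top$, where
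$$\mathcal R_{\cdot j}=m^{-1/2}\int_0^1\sqrt u\,\big(|\Phi_j(u)|-D_j\big)\,d\beta_{\cdot j}(u).$$

**The integrand.** Put $\varepsilon=\sqrt{(k+y)/m}$, and fix $j$ and $u$. For $x\in\mathbb R^k$, the variable $|\Phi_jx|^2$ is distributed as $\frac1m\sum_a\alpha_a\chi_a$ with $\alpha_a=\sum_ix_i^2\phi_{ij}(a)^2$. Its mean is $x^\top D_j^2x$, and $\|\alpha\|_\infty\le|x|^2$. The triangle inequality and $\phi^4\le\phi^2$ give $\|\alpha\|_2\le\sqrt m\,x^\top D_jx$. Apply (S.5) with $4(k+y)$ in place of $y$. Outside probability $2e^{-4(k+y)}$,
$$\big|x^\top(|\Phi_j|^2-D_j^2)x\big|\le8\varepsilon\,x^\top(D_j+\varepsilon)x .$$
Let $(D_j+\varepsilon)^{1/2}x$ run through the net, and let $j$ vary. Outside probability $2e^{-y}$, we obtain $\pm(|\Phi_j|^2-D_j^2)\preceq16\varepsilon(D_j+\varepsilon)$ for all $j$. Hence
$$|\Phi_j|^2\preceq(D_j+8\varepsilon)^2,\qquad (D_j-8\varepsilon)^2\preceq|\Phi_j|^2+80\varepsilon^2 .$$
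The square root is operator monotone, so
$$\Delta(u):=\max_j\big\||\Phi_j(u)|-D_j\big\|\le17\varepsilon .$$
As this holds for every $y$, we get $\mathbb E\exp(cm\Delta(u)^2)\le Ce^{k}$ for each $u$. By the inequalities of Jensen and Markov,
$$\mathbb P\Big(\int_0^1\Delta(u)^2du>C\varepsilon^2\Big)\le Ce^{-y}.$$

**The error.** For unit vectors $x,x'$, the variable $x^\top\mathcal Rx'$ is the terminal value of a continuous martingale with quadratic variation at most $m^{-1}\int_0^1\Delta^2$. The exponential martingale inequality gives, for $\ell>0$,
$$\mathbb P\Big(|x^\top\mathcal Rx'|>\ell\varepsilon^2,\ \int_0^1\Delta^2\le C\varepsilon^2\Big)\le2\exp\Big(-\frac{\ell^2(k+y)}{2C}\Big).$$
Take $\ell$ to be a large constant and sum over the $9^{2k}$ pairs of net points. ∎

### S2.5. Consequences of the main theorem

*Proof of Corollary 2.1.* The diagonal of $H$ has covariance at least $(\kappa^2/m)I_k\succeq\frac{\kappa^2}{mk}\mathbf 1\mathbf 1^\top$. So $H$ has the law of $H'+\zeta I_k$, with $\zeta\sim\mathbf N(0,\kappa^2/(mk))$ independent of $H'$. Each eigenvalue of $H$ therefore has a density bounded by $\sqrt{mk}/\kappa$. Apply Theorem 2.1 with $y=\log m$. The claim is trivial when $k+\log m>cm$. ∎

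*Proof of Theorem 2.2.*

1. Since $\lambda$ and $s$ are Lipschitz, $H=\lambda(t)I+m^{-1/2}s(t,t)G+o_p(\eta)$. The coupling error $O_p(k/m)$ is $o_p(\eta)$ because $k=o(m^{3/7})$. Finally, $k^{1/6}(\operatorname{eig}_1(G)-2\sqrt k)\Rightarrow\mathrm{TW}_1$ as $k\to\infty$ (Tracy and Widom, 1996).

2. Here $\hat{\hat\Sigma}_X=P$, so the $\hat\lambda_j$ are the eigenvalues of $A_Y$. As the spikes are equal, we may choose the $u_i$ to diagonalise $U^\top W_YU$. Its eigenvalues $a_i$ tend to 1 uniformly in probability, by (S.7).

Because $W_Y^2=2W_Y$, the planes spanned by $u_i$ and $W_Yu_i$ are mutually orthogonal and invariant under $W_Y$ and $P$. On the $i$th plane, $\hat\Sigma_Y$ has eigenvalues $\hat\theta_i=2+(\theta-1)a_i$ and $0$. Its remaining nonzero eigenvalues are $m/2-k$ copies of 2. With $\nu=(m-k)/(m-2k)$, we get on this plane
$$A_Y=P^{-1}+\nu(1-2/\hat\theta_i)W_Y=\Pi+\nu W_Y+O(m^{-2}).$$
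The block $\Pi+\nu W_Y$ has trace $1+2\nu$ and determinant $\nu a_i$. Both of its extreme eigenvalues over all planes come from the smallest $a_i$, so
$$\hat\lambda_1+\hat\lambda_m=3+(2+o_p(1))\,k/m.\tag{S.14}$$

In this example $\lambda=(3+\sqrt5)/2$. Formula (2.3) gives $s=1/\sqrt5$, and $\lambda^2s$ for the exchanged groups. Let $Z_1,Z_2$ be the two statistics in (2.4), so that
$$\hat\lambda_1=\lambda+s\big(2\sqrt{k/m}+\eta Z_1\big),\qquad 1/\hat\lambda_m=\lambda+\lambda^2s\big(2\sqrt{k/m}+\eta Z_2\big).$$
Suppose both converge to $\mathrm{TW}_1$. Expanding $\hat\lambda_m$ to second order and comparing with (S.14) gives
$$s(Z_1-Z_2)=\Big(2-\frac{4\lambda}5+o_p(1)\Big)\frac k{m\eta},\qquad 2-\frac{4\lambda}5\ne0 .$$
By tightness, $k/(m\eta)$ is bounded. A nonzero subsequential limit would make $\mathrm{TW}_1$ equal to a nontrivial translate of itself. Hence $k/(m\eta)=k^{7/6}/\sqrt m\to0$. ∎

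*Proof of Theorem 2.3.* By (S.10), estimating the moments changes the critical value by $O(k/m)=o(\eta)$.

1. Since $d\lambda/dh\ge1$, the criterion gives $L\preceq\lambda(0)I-\kappa\tau$. Put
$$K_{ij}=\frac{s(t_i,t_j)-s(0,0)}{t_i+t_j}\,G_{ij}.$$
The coefficients are bounded, so $\|K\|=O_p(\sqrt k)$. Moreover,
$$H=L+m^{-1/2}s(0,0)G+m^{-1/2}(\tau K+K\tau),\qquad m^{-1/2}(\tau K+K\tau)\preceq\kappa\tau+\frac{K\tau K}{\kappa m}.$$
Therefore, uniformly in $P$,
$$\hat\lambda_1\le\lambda(0)+m^{-1/2}s(0,0)\operatorname{eig}_1(G)+O_p(k/m).$$
Pass to a subsequence on which $k$ is constant or tends to infinity. There $k^{1/6}(\operatorname{eig}_1(G)-2\sqrt k)$ has a continuous limit law, so errors $o_p(\eta)$ are negligible. The size is thus at most $\alpha+o(1)$. By Theorem 2.2, the choice $\theta_i=m$ attains this bound.

2. Take all $t_i$ equal to a maximiser of $h$. Then $\hat\lambda_1\ge\lambda(0)+\kappa-o_p(1)$, whereas the critical value is $\lambda(0)+O(\sqrt{k/m})$.

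3. Put $\beta=w/(1+t)$ in each group. Then $h\le\beta_X+\beta_Y$, with equality at $t=0$. From $-\rho T'(\rho)=t/\gamma$ we obtain
$$\beta=\varphi'/\varphi,\qquad \varphi(t)=t\rho(t)/(1+t).$$
We compute $\varphi$ for the limiting spectrum, writing $c=c_Z$ and $a=(1+\varrho^2)/(1-\varrho^2)$. By Szegő's theorem, the limiting spectrum of the temporal covariance matrix is the law of $(a-\sqrt{a^2-1}\cos\vartheta)^{-1}$ with $\vartheta$ uniform. The equation of Marchenko and Pastur (1967) for the Cauchy transform $\mathsf g=(1+t)/\rho=t/\varphi$ reads, for small $t$,
$$t=\frac1{2\pi}\int_0^{2\pi}\frac{\mathsf g\,d\vartheta}{a-c\mathsf g-\sqrt{a^2-1}\cos\vartheta}=\frac{\mathsf g}{\sqrt{1-2ac\mathsf g+c^2\mathsf g^2}}.$$
Hence $\varphi=act+\sqrt{1+(a^2-1)c^2t^2}$, and analytic continuation extends this to all $\rho>B$. Since $\varphi\ge1+act$ and $\varphi'\le ac+(a^2-1)c^2t$,
$$\beta(0)-\beta(t)=\frac{ac\varphi-\varphi'}{\varphi}\ge\frac{c^2t}{\varphi}.$$
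The empirical spectra converge weakly almost surely and eventually lie in $[0,B]$. So the empirical $\beta'$ converges uniformly on the range $\rho\ge B+2\delta$. The same is then true of $(\beta(0)-\beta(t))/t$, and the criterion follows. ∎

### S2.6. Data without rotational invariance

Take $B_Z=(1+\sqrt{c_Z})^2+\delta$. The transform $T$ of the Marcenko–Pastur law with ratio $c$ equals $1/\sqrt c$ at its upper edge. Hence (A2) and (A3) hold for small $\delta$ and large $m$. We use two known results, valid in each group under the hypotheses of Theorem 2.4.

**(a)** (Bloemendal et al., 2014, Theorems 2.4, 2.5 and 2.10.) Fix $a,D>0$ and deterministic unit vectors $\mathbf v,\mathbf w$. For large $m$, with probability at least $1-m^{-D}$,
$$\sup_{|z|=B}\big|\mathbf v^\top(z-W)^{-1}\mathbf w-\langle\mathbf v,\mathbf w\rangle\,\mu((z-x)^{-1})\big|\le m^{-1/2+a}.$$
With the same probability, the nonzero eigenvalues are within $o(1)$ of the corresponding quantiles of $\mu$, and these distances sum to at most $m^a$.

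**(b)** (Yang, 2020, Theorem 2.6, with polarisation.) For fixed $f\in C^2[0,B]$ and bounded deterministic vectors, finitely many variables $\sqrt m\,\mathbf v^\top(f(W)-\mu(f))\mathbf w$ are asymptotically jointly normal and centred, along any subsequence on which their covariances converge. These covariances are
$$\operatorname{Cov}_\mu(f,\tilde f)\big(\langle\mathbf v,\tilde{\mathbf v}\rangle\langle\mathbf w,\tilde{\mathbf w}\rangle+\langle\mathbf v,\tilde{\mathbf w}\rangle\langle\mathbf w,\tilde{\mathbf v}\rangle\big)+O\Big(\Big|\kappa_4\sum_l\mathbf v_l\mathbf w_l\tilde{\mathbf v}_l\tilde{\mathbf w}_l\Big|\Big),$$
where $\kappa_4$ is the fourth cumulant. The cited theorem uses compactly supported functions. By (a), we may subtract $f(0)$ and cut off away from the bulk.

Statement (b) remains true if $f$ depends on $m$ and converges in $C^2[0,B]$. Indeed, set the variables to zero when $\|W\|>B$. They are then continuous linear maps from $C^2[0,B]$ to the space of random variables with convergence in probability. They are tight for each $f$, so they are equicontinuous by the Banach–Steinhaus theorem.

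*Proof of Theorem 2.4.* We first check that (3.2) holds with $\varepsilon=m^{-2/5}$, with probability tending to one.

- The trace bound follows from the second part of (a), since $(x/B)^n$ is $n$-Lipschitz.
- The bound on $E_{Z,n}$ follows from the first part and Cauchy's formula on $|z|=B$.
- For the cross bound, condition on $W_Y$ and argue in the same way with the vectors $u_i$ and $\Pi(W_Y/B_Y)^lu_j$, for $l\le m$. For $l>m$ the bound is trivial.

Theorem 3.2 now gives $\hat\lambda_j=\operatorname{eig}_j(\tilde H)+o_p(m^{-1/2})$.

Pass to a subsequence along which the $t_i$ converge and, using (S.4), $\xi_Y^\top\xi_Y-v_Y\to0$ almost surely. The functions $r_{Z,i}$ and $f_{Z,ij}$ then converge in $C^2$. Condition on the $Y$ data. The entries of $\sqrt m\,E_X\{f_X\}$ and $\sqrt m\,\mathcal C$ are variables of the form (b), with vector pairs $(u_i,u_j)$ and $(u_i,\xi_{Y,j})$. Their cumulant terms are $O(|\kappa_4|\max_i\|u_i\|_\infty^2)=o(1)$.

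Since $U^\top\xi_Y=0$, these entries are asymptotically independent normal variables, apart from the symmetry of $E_X\{f_X\}$. Their variances are those in (S.8) and (S.9). This conditional limit does not depend on the $Y$ data. It is therefore independent of the limit of $\sqrt m\,E_Y\{f_Y\}$, which (b) also identifies as that in (S.8).

Thus $\sqrt m(\tilde H-L)$ and $\sqrt m(H-L)$ have the same limit law along the subsequence. The map $A\mapsto\sqrt m\,(\operatorname{eig}_j(L+A/\sqrt m)-\operatorname{eig}_j(L))_{j\le k}$ is Lipschitz uniformly in $m$, which completes the proof. ∎
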